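# A Coding Theorem for the Predictive Information of Connected Discourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Futrell and Hahn proposed that languages are shaped by a pressure to keep predictive information low, and studied one-to-one codes for isolated utterances. In connected text, predictive information appears to grow as a power of length. We ask how far any choice of language can lower this growth. Meanings may come from any stationary source with a finite alphabet, or with a finite moment of some positive order. A language may be any stationary stochastic code of finite entropy.

For $0<\alpha,\beta<1$, we prove that some language has predictive information $O(n^\beta)$ and decoding error $O(n^{-\alpha})$ on passages of length $n$ if and only if an explicit convex program, depending only on the source and the error tolerance, has value $O(n^\beta)$. A tree-structured language attains the bound.

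When the source has independent features, any language with predictive information at most $an^\beta$ and decoding error $O((\log n)^{-1-\eta})$, for some $\eta>0$, can be replaced by one that expresses the features separately. The cost is a factor $1/(2^\beta-1)$, whatever the number of features, plus $O(\log^2 n)$ per feature. We also show that the least growth exponent of an unambiguous language is attained, and that tolerating a vanishing error rate does not lower it. For ergodic sources of positive entropy, one-to-one codes match unambiguous stochastic codes at infinitely many lengths, up to a factor $1+o(1)$ and an additive $\log n$.

## Introduction

A narrator who says on page 3 that a house is red will probably agree with this on page 300. The earlier page therefore predicts the later one. Such dependencies accumulate, and measurements suggest that the mutual information between long adjacent passages grows as a power of their length. This is known as Hilberg's law [1,2].

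Some of this dependence belongs to what is being said, and some belongs to the way it is said. A different language might state each fact only once. It might also spread a fact over a whole chapter, so that no short passage reveals it. How much dependence remains in the best possible language, and what does that language look like?

The question comes from Futrell and Hahn [3]. They argue that systematic, local and hierarchical structure arises from minimizing predictive information, the mutual information between the past and future of a signal [4,5]. Their evidence consists of simulations, corpus studies and elementary theorems, and it concerns independent utterances under one-to-one codes. They leave connected discourse, ambiguous codes and nondeterministic codes open.

We treat these three settings together. The argument rests on three facts.

1. A reader of a passage can draw a plausible interpretation of it. The interpretation has exactly the distribution of a true sequence of meanings.
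2. Interpretations of adjacent passages, drawn separately, share no more information than the passages do.
3. Because interpretations have the true distribution, the operation can be repeated inside each half of a passage, then inside each quarter, and so on.

The first two facts give a lower bound for every language. The third lets us build a language from the solutions to that lower bound.

## Results

### Explananda

A **source** is a stationary process of meanings $M=(M_t)_{t\in\mathbb Z}$. We number the meanings by positive integers and assume throughout that $\mathbb E M_0^s\le B$ for some $s>0$ and $B<\infty$. This covers finite alphabets and Zipfian ones. We assume no mixing or Markov property.

A **language** for $M$ is a process of utterances $X=(X_t)_{t\in\mathbb Z}$ such that $(M,X)$ is stationary. Utterances take countably many values, and $\mathrm H[X_0]<\infty$. An utterance may depend on all the meanings, past and future, and on random choices by the speaker.

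Write $X_{1:n}=(X_1,\dots,X_n)$. The **ambiguity** at length $n$ is the fraction of a passage that the best reader gets wrong when given only that passage:

$$
\delta_n(X)=\frac1n\sum_{t=1}^n\min_f\ \mathbb P\big(f(X_{1:n})\ne M_t\big).
$$

By martingale convergence, $\delta_n(X)$ tends to the error rate $\delta(X)$ of the best reader of the whole text. A language is **unambiguous** if $\delta(X)=0$. It is **one-to-one** if, in addition, $X$ is a function of $M$.

Suppose that $M=(M^1,\dots,M^m)$ consists of independent sources, which we call features. A language is **systematic** if $X_t=(X^1_t,\dots,X^m_t)$, where $X^i$ is a language for $M^i$ and the pairs $(M^i,X^i)$ are independent. Each utterance then consists of $m$ words, and the $i$th word is produced from the $i$th feature stream alone. This is the homomorphism condition of [3], applied to streams.

We want to know how low predictive information can be at a given level of ambiguity, and what it costs to require systematicity.

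### Predictive Information

Logarithms are to base 2. Let $h(X)$ be the entropy rate of $X$ and $h_j$ its $j$-gram entropy. The predictive information at length $n$ is

$$
E_n(X)=\mathrm I[X_{\le0}:X_{1:n}]=\sum_{j=1}^n\big(h_j-h(X)\big)=\mathrm H[X_{1:n}]-n\,h(X).
$$

Its limit is the quantity studied in [3]. Its growth is summarized by the **Hilberg exponent**

$$
\beta(X)=\limsup_{n\to\infty}\frac{\log(1+E_n(X))}{\log n}.
$$

The predictive information of the source is not a lower bound for that of an unambiguous language, because a reader may use unbounded context. For example, if $M$ is a stationary function of an i.i.d. process of finite entropy, that process is an unambiguous language with $E_n=0$.

To obtain a lower bound, we allow the two halves of a passage to be reworded slightly. For random strings of equal length, let $d$ be the expected fraction of positions at which they differ. An **$\varepsilon$-paraphrase** at length $n$ is a triple $(W,U,V)$ with

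$$
W\sim M_{1:2n},\qquad U\sim M_{1:n},\qquad V\sim M_{1:n},\qquad d(W,UV)\le\varepsilon .
$$

Here $\sim$ means equality in distribution and $UV$ is the concatenation. Define the **paraphrase information**

$$
J_n(\varepsilon)=\min\big\{\mathrm I[U:V]\ :\ (W,U,V)\text{ is an }\varepsilon\text{-paraphrase at length }n\big\}.
$$

The constraints are linear, and the objective is a relative entropy with respect to a fixed product measure. So this is a convex program, and it is finite-dimensional when the alphabet is finite.

### The Coding Theorem

Call a sequence $(\varepsilon_k)_{k\ge0}$ in $[0,1]$ **admissible** if $\sum_k\varepsilon_k\log(4/\varepsilon_k)<\infty$. Terms with $\varepsilon_k=0$ count as zero.

**Theorem 1.** *Let $M$ be a source.*

*(a) Every language $X$ satisfies, for every $n$,*

$$
E_n(X)\ \ge\ \mathrm I[X_{1:n}:X_{n+1:2n}]\ \ge\ J_n\big(2\delta_n(X)\big).
$$

*(b) For every admissible $(\varepsilon_k)$ there is an unambiguous language $X$ such that, for every $n$,*

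$$
E_n(X)\le\sum_{k\ge0}J_{2^k}(\varepsilon_k)\min\Big(1,\frac n{2^{k+1}}\Big)+C\log^2(2n),
$$

$$
\delta_n(X)\le8\sum_{k\ge0}\varepsilon_k\min\Big(1,\frac{2^k}n\Big).
$$

*The constant $C$ depends only on $s$ and $B$.*

In part (b), the programs at different lengths are solved separately, and their solutions need not be compatible with one another. A single stationary language still satisfies the bounds at every length. For power laws, the two parts of the theorem match.

**Corollary 2.** *Let $0<\alpha,\beta<1$. The following are equivalent.*

1. *Some language for $M$ has $E_n=O(n^\beta)$ and $\delta_n=O(n^{-\alpha})$.*
2. *There is a constant $K$ with $J_n(Kn^{-\alpha})\le Kn^\beta$ for all $n$.*

We call such a pair $(\alpha,\beta)$ **attainable**.

### Consequences

**Independent features.** A holistic language might hope to save by paying once for the long-range dependencies of many features. It can always be made systematic by giving each feature its own copy of the language, with the other features simulated. This multiplies predictive information by $m$. The next theorem gives a factor that does not depend on $m$. Write $\delta^i_n$ for the ambiguity about feature $i$.

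**Theorem 3.** *Let $M^1,\dots,M^m$ be independent sources with common constants $s,B$. Let $X$ be a language for the joint source such that $(\delta^i_{2^k}(X))_k$ is admissible for each $i$. Then there is an unambiguous systematic language $X'$ such that, for $n=2^\ell$,*

$$
E_n(X')\le E_1(X)+\sum_{k<\ell}E_{2^k}(X)+Cm\log^2(2n).
$$

*If $E_n(X)\le an^\beta$ for all $n$, where $0<\beta<1$, then for all $n$,*

$$
E_n(X')\le\frac{an^\beta}{2^\beta-1}+Cm\log^2(2n).
$$

*Any bound $\delta^i_n(X)=O(n^{-\alpha})$ with $0<\alpha<1$ also holds for $X'$.*

The hypothesis holds whenever $\delta_n(X)=O((\log n)^{-1-\eta})$ for some $\eta>0$. At Hilberg's value $\beta=1/2$, the factor is $1+\sqrt2$. It tends to $1$ as $\beta\to1$.

**Ambiguous languages.** A language might also hope to gain a great deal by tolerating a very small error rate. At the level of exponents it cannot. No rate of decoding is assumed here.

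**Theorem 4.** *Every source has an unambiguous language whose Hilberg exponent equals*

$$
\beta^*(M):=\lim_{\varepsilon\downarrow0}\ \inf\{\beta(X):\delta(X)\le\varepsilon\}.
$$

*In particular, the least exponent of an unambiguous language is attained.*

**Nondeterministic languages.** The languages in Theorems 1, 3 and 4 use random choices. These can be removed if we ask only for infinitely many good lengths.

**Theorem 5.** *Let $M$ be ergodic, and let $\Sigma$ be a finite alphabet with $0<h(M)<\log|\Sigma|$. Let $X$ be an unambiguous language and $\mathcal N$ an infinite set of lengths. There is a one-to-one language $Y$ with utterances in $\Sigma$ such that*

$$
E_n(Y)\le(1+o(1))E_n(X)+\log n
$$

*along an infinite subset of $\mathcal N$.*

### Three Sources Obeying Hilberg's Law

Sources with the same predictive information can respond very differently to recoding. We illustrate this with three sources, defined in Methods. For each, the word-by-word language $X=M$ has $E_n\asymp n^\gamma$.

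**Proposition 6.** *The attainable pairs $(\alpha,\beta)\in(0,1)^2$ are exactly the following.*

| Source | Attainable pairs |
|---|---|
| Nested refrains, $0<\gamma<1$ | $\beta\ge\gamma$ |
| Facts mentioned with Zipfian frequencies, $0<\gamma<1$ | $\beta\ge\min\big(\gamma,\ \alpha\gamma/(1-\gamma)\big)$ |
| A walk through a three-dimensional world, $\gamma=1/2$ | $\alpha\le1/2$ or $\beta\ge1/2$ |

For the first source, Hilberg's law survives every unambiguous recoding. For the second, which is Dębowski's Santa Fe process [2], the exponent trades linearly against the rate at which ambiguity decays. For the third, the power law can be removed altogether, provided that ambiguity of order $n^{-1/2}$ is allowed.

## Discussion

**Linguistics.** Theorem 3 establishes a form of the systematicity claim of [3] for connected discourse. Under its hypotheses, a holistic code for independent features can improve a power-law bound by at most a fixed factor. The theorem does not say that every good language is systematic, since relabelling whole utterances mixes the features without changing $E_n$.

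Similarly, Theorem 1 shows that a well-nested organization of discourse suffices to reach every attainable pair. The speaker plans a passage, rewords its halves so that they depend less on each other, delivers each half in the same way, and closes with a correction.

**Language models.** The quantity $E_n$ is the total excess log loss of an ideal predictor over the first $n$ utterances of its context. Theorem 1(a) bounds how far any stationary re-representation of the data can reduce this loss while keeping passages interpretable.

**Information theory and language.** Dębowski linked Hilberg's law to repeated facts [2] and studied word-by-word variable-length recodings [6]. The memory–surprisal tradeoff [7] compresses the past of a fixed process. Here the process itself is optimized over all stationary codes. Independent component analysis over finite alphabets [8] optimizes an invertible map on a single block. Osmelak and colleagues [9] study systematicity empirically through a neural measure of complexity. We know of no earlier characterization, for general sources, of the growth rates of predictive information that recoding can attain.

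**Ergodic theory.** The closest earlier results concern sources whose dependence can be removed entirely. Ornstein's theory [10] characterizes stationary functions of i.i.d. processes and shows that they form a closed class in the $\bar d$ metric. Shields [11] characterized them by almost block independence, which is a many-block relative of the condition $J_n(\varepsilon)=0$. Theorems 1 and 4 are quantitative counterparts for sources whose dependence cannot be removed.

The idea of making the information between past and future robust to Hamming errors is due to Austin [12]. He used a different construction to distinguish the non-Bernoulli processes of Kalikow [13]. At zero entropy, a related role is played by slow entropy [14,15]. Our contribution is a robust quantity that bounds every code, adds over independent features, and can be turned back into a code.

Three devices in the proofs are borrowed. Posterior sampling preserves a distribution while at most doubling error, as in the perception–distortion tradeoff [16]. Layered corrections come from successive refinement [17]. The proof of Theorem 5 uses the category method of Burton and Rothstein [18].

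**Limitations.** The bounds match for power laws up to constant factors. They do not resolve growth below $\log^2n$, so they do not decide when total predictive information can be finite. Time is counted in utterances rather than letters. The tree language uses unbounded planning and exponentially large tables, and is not a model of human production. We do not know whether Theorem 3 holds without admissibility or with factor $1$. We also do not know whether Theorem 5 can hold at all lengths simultaneously.

## Methods

**Chains.** The construction takes the following data, which we call a **chain** for $M$. For each $k\ge0$ there is a distribution $\mu_k$ on strings of length $2^k$ and a triple $(W_k,U_k,V_k)$, subject to three conditions.

1. $W_k\sim\mu_{k+1}$, $U_k\sim\mu_k$, $V_k\sim\mu_k$, and $d(W_k,U_kV_k)\le\varepsilon_k$, where $(\varepsilon_k)$ is admissible.
2. $\mu_k$ can be coupled with $M_{1:2^k}$ at a distance $\eta_k$ that tends to zero.
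3. $M_0$ and every letter of every $\mu_k$ have $s$th moment at most $B$.

Put $\tau_k=\sum_{j\ge k}\varepsilon_j$.

**A stationary tree.** Let $\theta$ be a uniformly random 2-adic integer, independent of $M$. Let $v_t$ be the largest $k$ such that $2^k$ divides $t+\theta$. The **blocks of level $k$** are the intervals $(t-2^k,t]$ with $v_t\ge k$. They partition $\mathbb Z$, and each block of level $k+1$ consists of two blocks of level $k$. Shifting time adds $1$ to $\theta$, so the tree is stationary.

**Drafts.** We construct processes $Z^k$, the drafts of level $k$. First fix a depth $K$. On each block of level $K$, independently, draw $Z^K$ from $M$ using the coupling in condition 2. Then, for $k=K-1,\dots,0$, draw $Z^k$ from $Z^{k+1}$ independently on each block of level $k+1$, using the conditional law of $U_kV_k$ given $W_k$. Set $Z^k=M$ for $k>K$.

The joint laws of $(\theta,M,Z^0,Z^1,\dots)$ are stationary, and they are tight by condition 3. Take a weak limit along a subsequence of depths. In the limit, $\theta$ is independent of $M$, and the following hold.

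- **(D1)** Given $\theta$, the restriction of $Z^k$ to any block of level $k$ has law $\mu_k$.
- **(D2)** Given $\theta$ and the drafts above level $k$, the draft $Z^k$ is drawn from $Z^{k+1}$ independently on blocks, with the conditional law specified above.
- **(D3)** $\mathbb P(Z^k_t\ne M_t)\le\tau_k$.

Properties (D1) and (D2) pass to the limit because they are linear identities among probabilities of cylinder events. For (D3), the bound at depth $K$ is $\tau_k+\eta_K$, by the triangle inequality and because a fixed time is uniformly placed within its block.

**Utterances.** For each value of $(U_k,V_k)$, fix a Shannon code for the conditional law of $W_k$. The **correction** of a block of level $k+1$ is the codeword for $Z^{k+1}$ on that block, given $Z^k$ on that block. The **tree language** is

$$
X_t=\big(v_t,\ Z^0_t,\ \text{the corrections of the blocks of levels }1,\dots,v_t\text{ that end at }t\big).
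$$

By induction on $k$, the utterances in a block of level $k$ determine $Z^0,\dots,Z^k$ on that block.

**Nested refrains.** Let $D=\{k\ge0:\lfloor\gamma(k+1)\rfloor>\lfloor\gamma k\rfloor\}$, and let $\theta$ be a uniform 2-adic integer. Call times $t,t'$ equivalent if the binary digits of $t+\theta$ and $t'+\theta$ agree at all positions in $D$. Give each class an independent fair bit, and let $M_t$ be the bit of the class of $t$.

**Zipfian facts.** Let $F_1,F_2,\dots$ be independent fair bits. Independently, let $(K_t)$ be i.i.d. with $\mathbb P(K_t=j)=p_j\propto j^{-1/\gamma}$. Set $M_t=(K_t,F_{K_t})$.

**A walk through a world.** Let $(S_t)$ be simple random walk on $\mathbb Z^3$, and independently give each site $x$ an independent fair bit $F_x$. Set $M_t=(S_t-S_{t-1},F_{S_t})$.

# Supplementary Information

## A. Formal results

### A.1 Basic inequalities

We first record a form of Fano's inequality that allows infinite alphabets.

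**Lemma 7.** *There is a constant $C_0=C_0(s,B)$ such that $\varphi(\varepsilon)=C_0\,\varepsilon\log(4/\varepsilon)$ has the following property. If every letter of a random string $Z$ of length $n$ has $s$th moment at most $B$, and $d(Z,Z')\le\varepsilon\le1$, then $\mathrm H[Z\mid Z']\le n\varphi(\varepsilon)$.*

*Proof.* Take $n=1$ and let $p=\mathbb P(Z\ne Z')>0$. Comparison with the distribution $6/(\pi^2z^2)$, followed by Jensen's inequality, gives

$$
\mathrm H[Z\mid Z\ne Z']\le1+2\,\mathbb E[\log Z\mid Z\ne Z']\le1+\frac2s\log\frac Bp .
$$

Writing $h_{\rm b}$ for binary entropy, we get $\mathrm H[Z\mid Z']\le h_{\rm b}(p)+p\,\mathrm H[Z\mid Z\ne Z']\le\varphi(p)$. For general $n$, sum over positions and use that $\varphi$ is increasing and concave on $[0,1]$. ∎

A recoding with a finite window can raise predictive information only by a constant.

**Lemma 8.** *If $Y_t=f(X_{t-K:t+K})$, then $E_n(Y)\le E_n(X)+2K\,\mathrm H[X_0]$.*

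*Proof.* By data processing and the chain rule,

$$
E_n(Y)\le\mathrm I[X_{\le K}:X_{1-K:n+K}]\le\mathrm I[X_{\le K}:X_{K+1:n+K}]+\mathrm H[X_{1-K:K}].\qquad∎
$$

**Remark.** The minimum defining $J_n(\varepsilon)$ exists. The feasible set contains the triple in which $U,V$ are the halves of $W$. It is weakly compact because the three marginals are fixed, and mutual information is lower semicontinuous.

### A.2 Predictive information of the tree language

The corrections may contain far more information than the paraphrases share. The following calculation shows that their entropy cancels against the entropy rate, apart from a logarithmic term per level.

**Proposition 9.** *The tree language of any chain is an unambiguous language. With $I_k=\mathrm I[U_k:V_k]$, it satisfies*

$$
E_n(X)\le\sum_{k\ge0}I_k\min\Big(1,\frac n{2^{k+1}}\Big)+C\log^2(2n),
\qquad
\delta_n(X)\le8\sum_{k\ge0}\varepsilon_k\min\Big(1,\frac{2^k}n\Big),
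$$

*where $C$ depends only on $s$ and $B$.*

*Proof.* Put $A_k=\mathrm H[W_k\mid U_k,V_k]$. Lemma 7 gives $A_k\le2^{k+1}\varphi(\varepsilon_k)$, so $\sum_k2^{-k}A_k<\infty$.

*Entropy of a block.* The **contents** of a block of level $k$ are the restrictions of $Z^0,\dots,Z^k$ to it. By (D1) and (D2), their law given $\theta$ depends only on $k$. Let $T_k$ be the entropy of this law. The chain rule gives

$$
T_{k+1}=\mathrm H[W_k,U_k,V_k]+2\big(T_k-\mathrm H[\mu_k]\big).
$$

Since $\mathrm H[W_k,U_k,V_k]=A_k+2\mathrm H[\mu_k]-I_k$, this becomes

$$
T_{k+1}=2T_k+A_k-I_k. \tag{1}
$$

All $T_k$ are nonnegative, so (1) forces $\sum_k2^{-k}I_k<\infty$. Hence

$$
h^*:=\lim_{K\to\infty}\frac{T_K}{2^K}=T_0+\sum_{k\ge0}\frac{A_k-I_k}{2^{k+1}}, \tag{2}
$$

and the series converges absolutely.

*Entropy of a correction.* A correction at level $k+1$ has mean length at most $A_k+1$. A random binary string of mean length $\lambda$ has entropy at most $\lambda+\log(\lambda+1)+\log e$, as one sees by describing its length first. Since $A_k\le2^{k+1}\varphi(1)$, the correction has entropy at most $A_k+C_1(k+1)$, with $C_1=C_1(s,B)$. Its law given $\theta$ depends only on $k$.

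*Entropy of a passage.* The sequence $v_{1:n}$ tells us which blocks end in $[1,n]$. Let $\ell=\lceil\log n\rceil$. The residue of $\theta$ modulo $2^\ell$ determines all but at most one of $v_1,\dots,v_n$. The remaining one exceeds $\ell$ by a geometric variable of entropy 2. Thus $\mathrm H[v_{1:n}]\le\ell+2$.

Given $v_{1:n}$, the passage $X_{1:n}$ is determined by two kinds of data:

- the contents of the maximal blocks contained in $[1,n]$;
- the corrections of blocks that end in $[1,n]$ but begin before time 1.

Let $b_k$ be the expected number of blocks of level $k+1$ of the second kind. There is at most one such block, and the expected number of blocks of level $k+1$ ending in $[1,n]$ is $n/2^{k+1}$. Therefore

$$
b_k\le\min(1,n/2^{k+1}),
$$

and the expected number of blocks of level $k+1$ contained in $[1,n]$ is $n/2^{k+1}-b_k$.

By (1), the sum of the entropies of the maximal blocks equals $nT_0$ plus one term $A_k-I_k$ for each block of level $k+1$ contained in $[1,n]$. Subadditivity and (2) now give

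$$
\begin{aligned}
\mathrm H[X_{1:n}\mid v_{1:n}]
&\le nT_0+\sum_k\Big(\frac n{2^{k+1}}-b_k\Big)(A_k-I_k)+\sum_kb_k\big(A_k+C_1(k+1)\big)\\
&=nh^*+\sum_kb_kI_k+C_1\sum_kb_k(k+1).
\end{aligned}
$$

The last sum is $O(\log^2(2n))$. Adding $\mathrm H[v_{1:n}]$, we obtain

$$
\mathrm H[X_{1:n}]\le nh^*+\sum_kI_k\min(1,n/2^{k+1})+C\log^2(2n). \tag{3}
$$

In particular $\mathrm H[X_0]<\infty$, so $X$ is a language.

*The entropy rate.* We next show that $h(X)\ge h^*$. Fix $K$ large enough that $\tau_K\le1$, and let $N\to\infty$. Given $\theta$, the passage $X_{1:N}$ determines the contents of all blocks of level $K$ inside $[1,N]$. There are $N/2^K-O(1)$ of these, and they cover all but $O_K(1)$ positions. By (D2), each contributes $T_K-\mathrm H[\mu_K]$ bits beyond the draft $Z^K$. Hence

$$
\mathrm H[X_{1:N}]\ge\mathrm H[Z^K_{1:N}\mid\theta]+\frac N{2^K}\big(T_K-\mathrm H[\mu_K]\big)-O_K(1).
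$$

Since $\theta$ is independent of $M$, Lemma 7 and (D3) give

$$
\mathrm H[Z^K_{1:N}\mid\theta]\ge\mathrm H[M_{1:N}]-N\varphi(\tau_K).
$$

Lemma 7 also gives $\mathrm H[\mu_K]\le\mathrm H[M_{1:2^K}]+2^K\varphi(\eta_K)$. Therefore

$$
h(X)\ge\frac{T_K}{2^K}+h(M)-\frac{\mathrm H[M_{1:2^K}]}{2^K}-\varphi(\tau_K)-\varphi(\eta_K).
$$

The right side tends to $h^*$. Together with (3), this proves the bound on $E_n(X)$.

*Ambiguity.* On each maximal block in $[1,n]$, of level $k$ say, let the reader output $Z^k$. The sibling of such a block is not contained in $[1,n]$. So the block is the first or last block of level $k$ inside $[1,n]$, and it lies within the first or last $2^{k+1}$ positions.

By (D3), the expected number of disagreements between $Z^k$ and $M$ on these fixed positions is at most $2^{k+2}\tau_k$. Thus

$$
\delta_n(X)\le\frac4n\sum_{k:\,2^k\le n}2^k\tau_k\le8\sum_{j\ge0}\varepsilon_j\min(1,2^j/n).
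$$

This tends to zero by dominated convergence. ∎

### A.3 The coding theorem

*Proof of Theorem 1.* For (a), put $W=M_{1:2n}$. Draw $U$ from the conditional law of $M_{1:n}$ given $X_{1:n}$. Draw $V$ from the conditional law of $M_{n+1:2n}$ given $X_{n+1:2n}$. Use fresh independent randomness for each draw. Both strings have the law of $M_{1:n}$, and data processing gives

$$
\mathrm I[U:V]\le\mathrm I[X_{1:n}:X_{n+1:2n}]\le E_n(X).
$$

Let $f_t$ be the best decoder of $M_t$ from $X_{1:n}$. The pairs $(U,X_{1:n})$ and $(M_{1:n},X_{1:n})$ have the same law, so

$$
\mathbb P(U_t\ne M_t)\le\mathbb P\big(U_t\ne f_t(X_{1:n})\big)+\mathbb P\big(f_t(X_{1:n})\ne M_t\big)=2\,\mathbb P\big(f_t(X_{1:n})\ne M_t\big).
$$

The same holds for $V$. Hence $(W,U,V)$ is a $2\delta_n(X)$-paraphrase.

For (b), let $\mu_k$ be the law of $M_{1:2^k}$, and let $(W_k,U_k,V_k)$ attain $J_{2^k}(\varepsilon_k)$. This is a chain with $\eta_k=0$, and Proposition 9 applies. ∎

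*Proof of Corollary 2.* Statement 1 implies statement 2 by Theorem 1(a), since $J_n$ is nonincreasing in $\varepsilon$. For the converse, use Theorem 1(b) with $\varepsilon_k=\min(1,K2^{-\alpha k})$. Because $0<\alpha,\beta<1$, both sums are bounded by geometric series on either side of $k=\log n$. They are $O(n^\beta)$ and $O(n^{-\alpha})$ respectively. ∎

### A.4 Independent features

A reader's best guesses about different features may be correlated through their errors. The components of a posterior sample are exactly independent, and this is what lets the lower bound split.

*Proof of Theorem 3.* Construct $(W,U,V)$ from $X$ as in the proof of Theorem 1(a). Applying the error bound there to a decoder for feature $i$ shows that $(W^i,U^i,V^i)$ is a $2\delta^i_n(X)$-paraphrase for $M^i$.

The string $U$ has the law of $M_{1:n}$, so $U^1,\dots,U^m$ are independent. Hence

$$
\mathrm I[U:V]=\sum_i\mathrm H[U^i]-\mathrm H[U\mid V]\ \ge\ \sum_i\big(\mathrm H[U^i]-\mathrm H[U^i\mid V^i]\big)=\sum_i\mathrm I[U^i:V^i].
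$$

Write $J^i$ for the paraphrase information of $M^i$. Put $e_k=E_{2^k}(X)$ and $\varepsilon^i_k=\min(1,2\delta^i_{2^k}(X))$. We have shown that

$$
\sum_iJ^i_{2^k}(\varepsilon^i_k)\le\mathrm I[X_{1:2^k}:X_{2^k+1:2^{k+1}}]=2e_k-e_{k+1}.
$$

Each sequence $(\varepsilon^i_k)_k$ is admissible. Apply Theorem 1(b) independently to each feature, and let $X'$ be the resulting systematic language. The statements about ambiguity follow from that theorem. Predictive information adds over independent processes, so

$$
E_n(X')\le\Phi(n)+Cm\log^2(2n),\qquad\Phi(n)=\sum_k(2e_k-e_{k+1})\min(1,n/2^{k+1}).
$$

Take $n=2^\ell$. Since $e_k/2^k\to0$, the terms with $k\ge\ell$ telescope to $e_\ell$. The terms with $k<\ell$ sum to $e_0+\sum_{k<\ell}e_k-e_\ell$. Thus

$$
\Phi(2^\ell)=e_0+\sum_{k<\ell}e_k,
$$

which is the first claim. If $e_k\le a2^{\beta k}$, then

$$
\Phi(2^\ell)\le a+a\,\frac{2^{\beta\ell}-1}{2^\beta-1}\le\frac{a2^{\beta\ell}}{2^\beta-1}.
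$$

Between consecutive powers of two, $\Phi$ is affine and $n^\beta$ is concave. So the bound holds for all $n$. ∎

### A.5 Vanishing ambiguity

We now use a chain whose distributions change slowly from one approximate language to the next.

*Proof of Theorem 4.* Write $\beta^*=\beta^*(M)$. Every unambiguous language has exponent at least $\beta^*$. If $\beta^*=1$, take $X=M$. Assume from now on that $\beta^*<1$.

For $j\ge1$, choose a language $X^{(j)}$ with $\delta(X^{(j)})\le2^{-j}$ and exponent at most $\beta^*+1/j$. It has a finite-window decoder with error at most $2^{1-j}$. Replace every output larger than $2^{j/s}$ by $1$, and call the decoded process $Y^{(j)}$. By Markov's inequality,

$$
\mathbb P(Y^{(j)}_0\ne M_0)\le(2+B)2^{-j},\qquad\text{and hence}\qquad\mathbb E\big(Y^{(j)}_0\big)^s\le2B+2.
$$

By Lemma 8, $\beta(Y^{(j)})\le\beta^*+1/j$. Place all these processes on one stationary probability space by making them conditionally independent given $M$.

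Choose $j(k)\to\infty$ with $j(0)=1$ and increments in $\{0,1\}$. Let it increase slowly enough that

$$
E_{2^k}\big(Y^{(j(k))}\big)\le2^{k(\beta^*+2/j(k))}\quad\text{for all large }k.
$$

Let $\mu_k$ be the law of $Y^{(j(k))}_{1:2^k}$. Put $W_k=Y^{(j(k+1))}_{1:2^{k+1}}$, and let $U_k,V_k$ be the two halves of $Y^{(j(k))}_{1:2^{k+1}}$.

The distance $d(W_k,U_kV_k)$ is zero unless $j$ increases at $k$, in which case it is $O(2^{-j(k)})$. Each value of $j$ is left only once, so these distances form an admissible sequence. Also $\eta_k=O(2^{-j(k)})$. We therefore have a chain, with moment bound $2B+2$, in which $I_k\le2^{k(\beta^*+o(1))}$. By Proposition 9, its tree language is unambiguous and has $E_n\le n^{\beta^*+o(1)}$. ∎

**Remark.** A language that determines a source also determines its stationary functions. So $\beta^*$ cannot increase under factor maps, and it is an isomorphism invariant. It is also lower semicontinuous in Ornstein's metric $\bar d$, the least probability of disagreement in a stationary coupling. Indeed, an unambiguous language for $M'$ gives a language for $M$ with error at most $\bar d(M,M')$.

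### A.6 One-to-one languages

We use the residual form of Krieger's generator theorem, proved by the Burton–Rothstein method [18].

**Fact.** *Let $M$ be an ergodic finite-alphabet process with $0<h(M)<\log|\Sigma|$. Let $\mathcal J$ be the set of ergodic stationary joint laws of $(M,Y)$ with the given law of $M$, with $Y$ taking values in $\Sigma$, and with $h(Y)\ge h(M)$. In the weak topology, $\mathcal J$ is a Baire space. The laws under which $M$ and $Y$ determine each other form a residual subset.*

*Proof of Theorem 5.* By Krieger's theorem, we may first replace $M$ by an isomorphic finite-alphabet process. Put $h=h(M)$, and let $\varphi$ be the function of Lemma 7 for the alphabet $\Sigma$. For $N\ge1$, let $O_N\subset\mathcal J$ consist of the laws for which

$$
\mathrm H[Y_{1:n}]-nh<(1+1/N)E_n(X)+\log n\quad\text{for some }n\in\mathcal N,\ n\ge N.
$$

This set is open. If every $O_N$ is dense, the Fact gives a one-to-one language in $\bigcap_NO_N$. That language has entropy rate $h$, so it proves the theorem.

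One-to-one languages are dense in $\mathcal J$. Fix one, $G$, and fix $q\in(0,1/2)$. It suffices to find an element of $O_N$ with $\mathbb P(Y_0\ne G_0)\le3q$, where $G$ is regarded as a function of $M$.

*Lowering the entropy.* Choose $p\in(0,q)$ with

$$
(1-q)\big(h-\varphi(2p)\big)+q\log|\Sigma|>h. \tag{4}
$$

The strong Rokhlin lemma [19] gives, for each $L$, a tower of height $L$ over $M$ that covers probability at least $1-1/L$ and whose base is independent of $G_{0:L-1}$. Overwrite $G$ by a fixed letter on the lowest $\lfloor pL\rfloor$ levels, and call the result $G'$. Then $\mathbb P(G'_0\ne G_0)\le p$.

We can describe $G'$ by marking visits to the base, recording the retained word at each visit, and recording the letters outside the tower. Thus

$$
h(G')\le\frac{\mathrm H[G_{1:L-\lfloor pL\rfloor}]}L+O\Big(\frac{\log L}L\Big).
$$

The right side tends to $(1-p)h$. Fix $L$ so that $h(G')<h$.

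*Copying from $X$.* Choose $\eta\in(0,p)$ with $\varphi(\eta)<h-h(G')$ and $1/(1-\eta)\le1+1/N$. Since $X$ determines $G'$, some finite-window function $Y'$ of $X$ has $\mathbb P(Y'_0\ne G'_0)\le\eta^2$. By Lemma 8, $E_n(Y')\le E_n(X)+C'$ for all $n$ and some constant $C'$. Fix $n\in\mathcal N$ with $n\ge N$ and $\log n>2C'$.

Decompose $(M,Y')$ into ergodic components. Almost every component has the original law of $M$. Block entropy is concave and entropy rate is affine, so the average of $E_n$ over components is at most $E_n(Y')$. The components that differ from $G'$ with probability at most $\eta$ have total mass at least $1-\eta$. One of them, $(M,Y'')$, therefore satisfies

$$
E_n(Y'')\le\frac{E_n(Y')}{1-\eta}<(1+1/N)E_n(X)+\log n .
$$

By Lemma 7, $h-\varphi(2p)\le h(Y'')<h$.

*Restoring the entropy.* Independently at each time, with probability $u\in[0,q]$, replace the letter of $Y''$ by a uniform letter. The joint process remains ergodic, and $E_n$ does not increase, by data processing. The entropy rate is continuous in $u$, by Lemma 7.

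Any $r$ letters of $Y''$ have joint entropy at least $r\,h(Y'')$. Conditioning on the replaced positions therefore shows that the entropy rate at $u=q$ is at least $(1-q)h(Y'')+q\log|\Sigma|$. This exceeds $h$ by (4). So some $u$ gives entropy rate exactly $h$. The resulting law lies in $O_N$, and it differs from $G$ with probability at most $p+\eta+q\le3q$. ∎

**Remark.** Suppose the features in Theorem 3 are ergodic with positive entropy, and $E_n(X)\le an^\beta$ with $a>0$. Apply Theorem 5 to one feature after another, passing to a subset of lengths each time. This gives a language that is both systematic and one-to-one, with $E_n\le(1+o(1))an^\beta/(2^\beta-1)$ at infinitely many lengths.

## B. The three sources

This section proves Proposition 6.

### B.1 Nested refrains

Consider an interval of length $2^k$ on which only the lowest $k$ digits of $t+\theta$ vary. It meets $2^{\lfloor\gamma k\rfloor}$ classes, each in the same number of positions. For $k=\lceil\log n\rceil$, two such intervals cover $[1,n]$, and their placement costs $k$ bits. So $\mathrm H[M_{1:n}]=O(n^\gamma)$ and $h(M)=0$. The language $X=M$ attains every pair with $\beta\ge\gamma$.

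Conversely, let $X$ be any language with $\delta(X)<1/8$. Divide the inequality

$$
\mathrm H[X_{1:rn}]\le\mathrm H[M_{1:rn}]+r\,\mathrm H[X_{1:n}\mid M_{1:n}]
$$

by $r$ and let $r\to\infty$. This gives $E_n(X)\ge\mathrm I[X_{1:n}:M_{1:n}]$.

Now choose $k$ with $2^{k+1}\le n<2^{k+2}$, and condition on $\theta$ modulo $2^k$. This changes the mutual information by at most $k$. The passage contains a full interval of the kind above. It occupies more than a quarter of the passage, so the reader's expected error rate on it is at most $4\delta_n(X)$, which is below $1/2$ for large $n$. Estimate the bit of each class from its most reliable position. Fano's inequality gives

$$
E_n(X)\ge2^{\lfloor\gamma k\rfloor}\big(1-h_{\rm b}(4\delta_n(X))\big)-k=\Omega(n^\gamma).
$$

In particular, $\beta^*(M)=\gamma$.

### B.2 Zipfian facts

Let $U$ be the first half of $W=M_{1:2n}$. Form $V$ from the second half by replacing the facts of rank greater than $R$ with fresh independent bits. Then $\mathrm I[U:V]\le R$, and the distance is at most $\sum_{j>R}p_j=O(R^{-(1-\gamma)/\gamma})$. Also $J_n(0)\le\sum_j\min(1,np_j)=O(n^\gamma)$. By Corollary 2, every pair with

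$$
\beta\ge b:=\min\big(\gamma,\ \alpha\gamma/(1-\gamma)\big)
$$

is attainable.

For the converse, take any $\varepsilon$-paraphrase with $\varepsilon=Kn^{-\alpha}$, and attach to $W$ its underlying facts $F$. Let $R=\lfloor\rho n^b\rfloor$, where $\rho>0$ is a small constant, and let $\Lambda=np_R$.

Since $U$ has the law of a true passage, it never contradicts itself. Let $F^U_j$ be the value it gives to fact $j$, or $0$ if it does not mention $j$. If $F^U_j\ne F_j$, then $U$ differs from the first half of $W$ wherever that half mentions $j$. For $j\le R$, Chebyshev's inequality shows that there are at least $\Lambda/2$ such positions, except with probability at most $4/\Lambda$. The expected total number of disagreements is at most $2n\varepsilon$. Hence

$$
\frac1R\sum_{j\le R}\mathbb P(F^U_j\ne F_j)\le\frac4\Lambda+\frac{4\varepsilon}{Rp_R}=O\big(\rho^{1/\gamma}+K\rho^{(1-\gamma)/\gamma}\big).
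$$

Choose $\rho$ so that this is at most $1/100$. The same bound holds for $V$. By Fano's inequality,

$$
\mathrm I[U:V]\ge\mathrm H[F_{1:R}]-\mathrm H[F_{1:R}\mid U]-\mathrm H[F_{1:R}\mid V]\ge R/2 .
$$

So $J_n(Kn^{-\alpha})=\Omega(n^b)$ for every $K$, and no pair with $\beta<b$ is attainable.

### B.3 A walk through a world

Let $U$ be the first half of $W=M_{1:2n}$. Form $V$ from the second half by keeping its steps and giving fresh bits to the sites visited in the first half. Then $U$ and $V$ are independent, and each has the law of $M_{1:n}$. Since $\mathbb P(S_u=S_0)=O(u^{-3/2})$, the distance is at most

$$
\frac1{2n}\sum_{t=1}^n\sum_{u\ge t}\mathbb P(S_u=S_0)=O(n^{-1/2}).
$$

Thus $J_n(Kn^{-1/2})=0$ for some $K$. Theorem 1(b) gives a language with $E_n=O(\log^2(2n))$ and $\delta_n=O(n^{-1/2})$, so every pair with $\alpha\le1/2$ is attainable.

The information $J_n(0)=\mathrm I[M_{1:n}:M_{n+1:2n}]$ equals the expected number of sites visited in both halves. The sum above shows that this is $O(\sqrt n)$, so every pair with $\beta\ge1/2$ is attainable.

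Seen from $S_n$, the two halves are independent walks. Each hits a site at distance $r\in[1,\sqrt n]$ with probability $\Omega(1/r)$ [20]. Summing the squares of these probabilities gives $J_n(0)=\Omega(\sqrt n)$. Applying Lemma 7 to both halves of a paraphrase gives

$$
J_n(\varepsilon)\ge J_n(0)-2n\varphi(\varepsilon).
$$

For $\alpha>1/2$ and $\varepsilon=Kn^{-\alpha}$, the right side is $\Omega(\sqrt n)$. Corollary 2 then forces $\beta\ge1/2$. ∎

## References

1. W. Hilberg. Der bekannte Grenzwert der redundanzfreien Information in Texten: eine Fehlinterpretation der Shannonschen Experimente? *Frequenz* 44 (1990).
2. Ł. Dębowski. On the vocabulary of grammar-based codes and the logical consistency of texts. *IEEE Trans. Inf. Theory* 57 (2011). arXiv:0810.3125.
3. R. Futrell and M. Hahn. Linguistic structure from a bottleneck on sequential information processing. arXiv:2405.12109 (2024).
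4. W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Computation* 13 (2001).
5. J. P. Crutchfield and D. P. Feldman. Regularities unseen, randomness observed. *Chaos* 13 (2003).
6. Ł. Dębowski. Variable-length coding of two-sided asymptotically mean stationary measures. *J. Theoret. Probab.* 23 (2010).
7. M. Hahn, J. Degen and R. Futrell. Modeling word and morpheme order in natural language as an efficient trade-off of memory and surprisal. *Psychological Review* 128 (2021).
8. A. Painsky, S. Rosset and M. Feder. Generalized independent component analysis over finite alphabets. arXiv:1508.04934 (2015).
9. D. Osmelak, Y. Xu, M. Hahn and K. McCurdy. Systematicity between forms and meanings across languages supports efficient communication. arXiv:2601.17181 (2026).
10. D. S. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press (1974).
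11. P. C. Shields. Almost block independence. *Z. Wahrsch. Verw. Gebiete* 49 (1979).
12. T. Austin. Scenery entropy as an invariant of RWRS processes. arXiv:1405.1468 (2014).
13. S. A. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.* 115 (1982).
14. A. Katok and J.-P. Thouvenot. Slow entropy type invariants and smooth realization of commuting measure-preserving transformations. *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).
15. S. Ferenczi. Measure-theoretic complexity of ergodic systems. *Israel J. Math.* 100 (1997).
16. Y. Blau and T. Michaeli. The perception-distortion tradeoff. *Proc. CVPR* (2018).
17. W. H. R. Equitz and T. M. Cover. Successive refinement of information. *IEEE Trans. Inf. Theory* 37 (1991).
18. R. M. Burton, M. S. Keane and J. Serafin. Residuality of dynamical morphisms. *Colloq. Math.* 84/85 (2000).
19. P. C. Shields. *The Theory of Bernoulli Shifts.* University of Chicago Press (1973).
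20. G. F. Lawler. *Intersections of Random Walks.* Birkhäuser (1991).
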